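\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\emp}{\hat\mu_m}

\title{On the Cancellation of Discrimination and Generalization in GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative adversarial network fits a generator to data in the neural distance of a discriminator set. The usual guarantees deteriorate when this set is weak. For a fixed tanh network with bounded weights, the usual method of proof cannot give more than a logarithmic rate. We show that this loss is not statistical. Suppose that the discriminator set has finite complexity and is closed under translations, rotations and contractions of its input. If it is discriminative \emph{at all}, then minimizing the training loss up to a constant factor, over a sufficiently rich set of smooth or nearly smooth densities, is \emph{minimax optimal} up to logarithms. This holds simultaneously in Wasserstein distance, total variation and KL divergence. Likewise, a generator with $N$ modes attains the optimal quantization rate up to logarithms. The results cover fully connected discriminators of every fixed depth and width, with ReLU, tanh, GELU and other common activations. The reason is that one number controls both the discriminative power of the set and the attainable training loss, and this number cancels. A weak discriminator costs optimization accuracy, but does not change the exponent of the statistical rate.
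\end{abstract}

\section{Introduction}

Let $\emp$ be the empirical measure of $m$ independent samples from an unknown distribution $\mu$. Many generative adversarial networks (GANs) \citep{goodfellow,arjovsky} estimate $\mu$ by a solution $\nu_m$ of
\begin{equation}\label{eq:gan}
\min_{\nu\in\G}\ d_\F(\emp,\nu),\qquad d_\F(\mu,\nu):=\sup_{f\in\F}\big|\E_\mu f-\E_\nu f\big|.
\end{equation}
Here $\G$ is the generator set and $\F$ is the discriminator set, in practice a neural network of fixed architecture.

\citet{zhang} analyze \eqref{eq:gan} in two steps. The \emph{discrimination} step shows that $d_\F$ separates distributions when $\F$ has dense linear span, and bounds an evaluation metric by a modulus $\omega(d_\F)$. The \emph{generalization} step shows that $d_\F(\mu,\nu_m)=O(m^{-1/2})$ when $\F$ is small and $\mu\in\G$. The resulting rate $\omega(m^{-1/2})$ depends heavily on $\F$.
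\begin{enumerate}[leftmargin=*]
\item \textbf{One ReLU neuron} gives $\tilde O(m^{-1/(d+3)})$ in bounded Lipschitz distance in dimension $d$ \citep{zhang}.
\item \textbf{Halfspaces} give $m^{-\beta/(2\beta+d+1)}$ in total variation for $\beta$-smooth densities, where the minimax rate is $m^{-\beta/(2\beta+d)}$. The modulus behind this bound is sharp \citep{gerber}.
\item \textbf{A tanh or GELU network} with bounded weights gives at best a power of $1/\log m$, even for smooth densities (Proposition~\ref{prop:additive} below).
\end{enumerate}
Minimax rates have instead been obtained with discriminators that are matched to the evaluation metric or that change with $m$ \citep{liang,huang,puchkin,stephanovitch,gerber}. This suggests that the strength of the discriminator determines how well a GAN learns. We show that, for the actual minimizer of \eqref{eq:gan} over a rich enough generator set, it does not.

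\paragraph{Contribution.}
We associate with $\F$ a \emph{sensitivity} $\Sigma>0$, which measures how much its members vary at frequencies above a given level $n$. It can be polynomially or exponentially small in $n$, and we never need its exact order. Up to logarithmic factors, we prove that
\begin{enumerate}[leftmargin=*,label=\roman*)]
\item the root mean square difference between the characteristic functions of two distributions, at frequencies below $n$, is at most $m^{-1/2}+d_\F/\Sigma$;
\item a generator set that can follow the data up to frequency $n$ achieves a training loss of at most $\Sigma/\sqrt m$.
\end{enumerate}
Substituting ii) into i) removes $\Sigma$. A discriminator that is nearly blind to fine detail in the generator is equally blind to fine detail in the sampling noise. In detail, our results are the following.
\begin{enumerate}[leftmargin=*]
\item We derive i) from the symmetries of $\F$ and a complexity condition, with no information about the shape of the discriminators (Theorem~\ref{thm:power}). Standard fully connected networks satisfy the hypotheses (Theorem~\ref{thm:nets}).
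\item For $\beta$-smooth targets, every such discriminator set gives the minimax rate up to logarithms in all H\"older metrics, in total variation and in KL divergence (Theorem~\ref{thm:smooth}). The KL bound does not need log density ratios to lie in the span of $\F$.
\item For any target with bounded density, and any generator set that can represent $N\le m$ modes, every such discriminator set gives Wasserstein error $\tilde O(N^{-1/d})$ (Theorem~\ref{thm:finite}).
\item These conclusions use a \emph{relative} bound on the optimization error. Matching the training loss of the true distribution up to $m^{-1/2}$ is not enough (Proposition~\ref{prop:additive}).
\end{enumerate}

\subsection{Notations}

All distributions live on the closed unit ball $X\subset\R^d$, $d\ge2$. We write $\eta(f)=\int f\,d\eta$ and $\|\eta\|_\F=\sup_{f\in\F}|\eta(f)|$ for a signed measure $\eta$. The weak closure of $\G$ is $\cl(\G)$. The $L^q$ norms on $\R^d$ and on $X$ are $\|\cdot\|_q$ and $\|\cdot\|_{q,X}$, and $\Pol_J$ denotes the polynomials of degree at most $J$.

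For $\gamma>0$, $C^\gamma$ is the H\"older space; for integer $\gamma$ this means that the derivatives of order $\gamma-1$ are Lipschitz. We write $d_\gamma$ for the distance in \eqref{eq:gan} when $\F$ is the unit ball of $C^\gamma(\R^d)$. Thus $d_1=d_\BL$ is the bounded Lipschitz distance, which is equivalent to the Wasserstein-1 distance on $X$.

Fix a real radial Schwartz function $\phi$ whose Fourier transform is $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$, and put $\phi_k(x)=k^d\phi(kx)$. Constants $c,C>0$ may change from line to line. They may depend on $d$, on $\F$ and on the other fixed parameters of a statement, but not on $m,N,n$ or the distributions. The notation $\tilde O$ also hides powers of $\log N$ or $\log m$.

\section{Discriminative properties of invariant neural distances}\label{sec:disc}

The first layer of a fully connected network can absorb a change of coordinates. This is the structure that we use.

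\begin{definition}
A set $\F$ of functions on $\R^d$ with a common Lipschitz constant is \emph{invariant} if $x\mapsto f(aUx+b)$ belongs to $\F$ whenever $f\in\F$, $0<a\le1$, $U\in O(d)$ and $b\in\R^d$. It is \emph{discriminative} if $d_\F(\mu,\nu)=0$ implies $\mu=\nu$.
\end{definition}

By \citet{zhang}, $\F$ is discriminative exactly when $\F$ and the constants span a dense subspace of $C(X)$. For invariant sets this asks very little, as in the theorem of \citet{leshno}.

\begin{proposition}\label{prop:affine}
An invariant set is discriminative if and only if it contains a function that is not affine.
\end{proposition}

We also need $\F$ to be small. Since the training loss will be tiny, smallness must be measured at a precision adapted to $\F$. Put
\[
e_N(\F)=\sup_{f\in\F}\ \inf_{P\in\Pol_N}\|f-P\|_{\infty,X},\qquad \epsilon_N=e_N(\F)/N^2 .
\]
These numbers are nonincreasing in $N$. They are positive if $\F$ is discriminative, because finitely many moments do not determine a distribution.

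\begin{definition}
An invariant discriminative set $\F$ is \emph{admissible} if there is $p\ge1$ such that, for all large $N$:
\begin{enumerate}[label=(A\arabic*)]
\item there is $\F_N\subseteq\F$ with $|\F_N|\le N^p$ and $d_\F(\mu,\nu)\le2d_{\F_N}(\mu,\nu)+\epsilon_N$ for all $\mu,\nu$;
\item $\|f-\phi_\Lambda*f\|_\infty\le\epsilon_N$ for all $f\in\F$ and $\Lambda\ge N^p$.
\end{enumerate}
It is \emph{rough} if, in addition, $e_N(\F)\ge N^{-p}$ for all large $N$.
\end{definition}

When $e_N(\F)$ is bounded below by a power of $N$, (A2) is automatic and (A1) follows from the usual polynomial bound on covering numbers. For analytic activations $\epsilon_N$ is exponentially small, but both conditions still hold.

\paragraph{Neural networks are admissible.}
Fix a depth $L\ge1$, any widths, and $B>0$. Let
\begin{equation}\label{eq:net}
\F_{\rm nn}=\big\{x\mapsto W_{L+1}\sigma(W_L\cdots\sigma(W_1x+b_1)\cdots+b_L)\ :\ \|W_i\|\le B,\ b_i\text{ arbitrary}\big\},
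\end{equation}
where $\|\cdot\|$ is the spectral or the Frobenius norm.

\begin{theorem}\label{thm:nets}
If $\sigma$ is ReLU, leaky ReLU or ELU, then $\F_{\rm nn}$ is admissible and rough. If $\sigma$ is tanh, sigmoid, softplus, SiLU or GELU, then $\F_{\rm nn}$ is admissible and $e_N(\F_{\rm nn})\le Ce^{-cN}$.
\end{theorem}

\subsection{Discriminative power}

Fix $\alpha>0$, and let $n$ be a power of two with $N^\alpha\le n\le N/60$. Think of $n$ as a frequency and of $N$ as a sample size. Bernstein's inequality suggests the norm
\[
\|g\|_{(N)}=\|g\|_{2,X}+N^{-1/2}\|g\|_{\infty,X}.
\]
Let $P_f$ be the Taylor polynomial of $\phi_n*f$ at the origin, of degree $60n-1$. The \emph{sensitivity} of $\F$ is
\begin{equation}\label{eq:sigma}
\Sigma_{n,N}=\sup_{f\in\F}\Big(\|f-\phi_n*f\|_{(N)}+\|\phi_n*f-P_f\|_{\infty,X}\Big).
\end{equation}
It is finite because the discriminators are uniformly Lipschitz. Also $\|f-P_f\|_{\infty,X}\le\sqrt N\,\Sigma_{n,N}$, so
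\begin{equation}\label{eq:positive}
\Sigma_{n,N}\ge N^{-1/2}e_N(\F)=N^{3/2}\epsilon_N>0 .
\end{equation}

\begin{theorem}\label{thm:power}
Let $\F$ be admissible and $N$ large. For all distributions $\mu,\nu$ on $X$ and all $0<k\le n/2$,
\begin{equation}\label{eq:power}
k^{-d/2}\,\|\phi_k*(\mu-\nu)\|_2\ \le\ \frac{C}{\sqrt N}+C\log N\ \frac{d_\F(\mu,\nu)}{\Sigma_{n,N}} .
\end{equation}
\end{theorem}

The proof reads this inequality from right to left. Suppose that $\mu-\nu$ is substantial at frequency $k$ and yet every discriminator nearly misses it. By invariance, every discriminator also nearly misses all rotated, shrunken and translated copies of $\mu-\nu$. These copies form a continuous wavelet frame for the higher frequencies. Hence the discriminators themselves must be small at those frequencies, which means that $\Sigma_{n,N}$ is small. The proofs for this section are in Appendix~\ref{app:disc}.

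\section{Generalization property of GANs}\label{sec:gen}

Fix $A\ge1$. We call $\nu_m\in\G$ a \emph{solution} of \eqref{eq:gan} if
\begin{equation}\label{eq:solution}
d_\F(\emp,\nu_m)\le A\Big(\inf_{\nu\in\G}d_\F(\emp,\nu)+\epsilon_m\Big).
\end{equation}
Solutions always exist, and every exact minimizer is one. The infimum does not change if $\G$ is replaced by $\cl(\G)$, since the discriminators are uniformly Lipschitz.

Fix a smoothness $\beta>0$. Let $\Hc(R,\delta)$ consist of the distributions whose density is at least $1/R$ on $X$ and lies within $L^2(X)$ distance $\delta$ of a function of $C^\beta(X)$ norm at most $R$. Thus $\Hc(R,0)$ is the usual H\"older class, whose minimax rate in $L^2$ is
\[
\delta_m=m^{-\beta/(2\beta+d)} .
\]

\subsection{The training loss}

The usual analysis compares $\nu_m$ with $\mu$, whose training loss is of order $m^{-1/2}$. A flexible generator does much better than $\mu$, because it also fits the low frequencies of the sampling noise.

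\begin{theorem}\label{thm:loss}
Let $\F$ be admissible, and assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item $N\le m$, the density of $\mu$ is at most $R$, and $\cl(\G)$ contains all distributions with at most $N$ atoms.
\item $N=m$, $\beta>1/2$, $\mu\in\Hc(R,0)$, and $\cl(\G)\supseteq\Hc(2R,\delta_m)$.
\item $N=m$, $\F$ is rough, $\mu\in\Hc(R,0)$, and $\cl(\G)\supseteq\Hc(2R,0)$.
\end{enumerate}
For large $N$ there is a power of two $n$, of order $N^{1/d}$ in case (a) and of order $m^{1/(2\beta+d)}/\log^Cm$ in cases (b) and (c), such that with probability at least $1-1/(2N)$,
\begin{equation}\label{eq:loss}
\inf_{\nu\in\G}d_\F(\emp,\nu)=\tilde O\big(\Sigma_{n,N}/\sqrt N\big).
\end{equation}
\end{theorem}

\subsection{Generalization under standard metrics}

Combining \eqref{eq:power} and \eqref{eq:loss} gives our main result.

\begin{theorem}\label{thm:smooth}
Let $\F$ be admissible. Assume (b) or (c) of Theorem~\ref{thm:loss}, and let $\G\subseteq\Hc(R',R'\delta_m)$ for a constant $R'$. With probability at least $1-1/m$, every solution $\nu_m$ satisfies
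\begin{align*}
d_\gamma(\mu,\nu_m)&=\tilde O\Big(m^{-\frac{\beta+\gamma}{2\beta+d}}+m^{-\frac12}\Big)\qquad\text{for every }\gamma>0,\\
\mathrm{TV}(\mu,\nu_m)&=\tilde O\Big(m^{-\frac{\beta}{2\beta+d}}\Big),\\
\KL(\mu\|\nu_m)+\KL(\nu_m\|\mu)&=\tilde O\Big(m^{-\frac{2\beta}{2\beta+d}}\Big).
\end{align*}
\end{theorem}

For $R$ large enough, these are the minimax rates on $\Hc(R,0)$ up to logarithms \citep{yangbarron,singh,liang}. The discriminator is the same for all $m$, $\beta$ and $\gamma$. For a ReLU discriminator of any fixed size, one may take $\G$ to be the H\"older class $\Hc(2R,0)$. For a tanh or GELU discriminator, even a single neuron, one may take its small enlargement $\Hc(2R,\delta_m)$. The set $\G$ need not be convex.

\paragraph{Testing likelihood.}
The divergence $\KL(\mu\|\nu_m)$ is the gap between the testing log-likelihood of $\nu_m$ and the best possible one. \citet{zhang} bound it when the log density ratios lie in the span of $\F$, or are well approximated from it. Theorem~\ref{thm:smooth} needs no such compatibility. Regularity of the generated densities and accurate training suffice.

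\paragraph{Generators without a smoothness constraint.}
The same cancellation occurs when the generator is limited only by its size.

\begin{theorem}\label{thm:finite}
Let $\F$ be admissible and assume (a) of Theorem~\ref{thm:loss}. With probability at least $1-1/N$, every solution satisfies
\[
d_\BL(\mu,\nu_m)=\tilde O\big(N^{-1/d}\big).
\]
\end{theorem}

No distribution with $N$ atoms is closer to $\mu$ than $cN^{-1/d}$, as one sees by testing against the distance to the atoms. So the best $N$-mode fit in \emph{any} admissible neural distance is nearly the best $N$-mode fit in Wasserstein distance. There is no upper restriction on $\G$ here. For example, the theorem applies to the $X$-valued ReLU generators with a uniform scalar input and $2N$ hidden units, which can dwell at $N$ prescribed points and move quickly between them.

\begin{remark}
Replacing $d_\F$ by a distance within constant factors of it only changes $A$ in \eqref{eq:solution}. For ReLU networks on $X$, bounded biases already give all of \eqref{eq:net} up to additive constants, and homogeneity converts one parameter bound into another. The theorems therefore also cover weight clipping, and the single neuron $\max(v^\top[x;1],0)$, $\|v\|_2=1$, of \citet{zhang}.
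\end{remark}

\paragraph{What a weak discriminator does cost.}
The next statement shows that Theorem~\ref{thm:smooth} is out of reach of any bound of the form $\omega(m^{-1/2})$.

\begin{proposition}\label{prop:additive}
For every $\F$, every $\mu\in\Hc(R,0)$ and every integer $J\ge1$, there is $\nu\in\Hc(2R,0)$ with $d_\F(\mu,\nu)\le e_J(\F)$ and $d_\BL(\mu,\nu)\ge cJ^{-\beta-1}$.
\end{proposition}

For the analytic activations in Theorem~\ref{thm:nets}, take $J=\lceil C\log m\rceil$. The training loss of $\nu$ is then within $m^{-1/2}$ of that of $\mu$, while its error is at least $c(\log m)^{-\beta-1}$. Stopping at the level of the sampling error can thus leave a logarithmic error, whereas continuing to \eqref{eq:solution} gives the minimax rate. The proofs for this section are in Appendix~\ref{app:gen}.

\section{Related work}

\citet{arora} introduced neural distances and showed that they can be small between very different distributions. \citet{zhang} formulated the discrimination-generalization tradeoff. \citet{bai} resolved it for several parametric generator sets by designing a discriminator for each. These works compare distances on the population level. Our proof compares $\nu_m$ with $\emp$, at a loss far below $d_\F(\mu,\emp)$.

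Minimax rates under adversarial losses are studied by \citet{singh} and \citet{liang}. \citet{huang}, \citet{puchkin} and \citet{stephanovitch} attain such rates with neural discriminators that grow with $m$. The last of these also treats targets on manifolds, which we do not. The closest work in spirit is \citet{gerber}, who ask how well very simple discriminators can learn smooth densities. They come within logarithms of the minimax rate using a generalized energy distance whose exponent depends on $m$. They allow vanishing densities and discontinuous discriminators, so their setting is not contained in ours. To our knowledge, neither a rate common to all fixed architectures nor a polynomial rate on H\"older classes for a fixed analytic network with bounded weights was known.

Several ideas in the proofs are classical. Averaging over rotations, contractions and translations is the method of \citet{beck} in discrepancy theory. Lemma~\ref{lem:high} uses the reproducing formula of \citet{calderon}, and is related to the comparison theorems for generalized moduli of continuity of \citet{boman}. In our use of it, the wavelet is the unknown error of the generator, so the dependence on the wavelet has to be sharp. For one ReLU neuron, Theorem~\ref{thm:loss}(a) is essentially the zonoid approximation bound of \citet{matousek}. Together with the modulus of \citet{zhang}, that bound yields this special case of Theorem~\ref{thm:finite}. Our proof of (a) follows the standard scheme of repeated partial coloring, using the theorem of \citet{lovett}.

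\section{Conclusions}

For invariant discriminator sets of finite complexity, and sufficiently rich generator sets, the qualitative property of being discriminative already implies the optimal rates up to logarithms. Depth, width and activation affect the constants and the loss that training must reach. They do not affect the exponent.

Our results concern minimizers and say nothing about finding them. With analytic activations the required loss is exponentially small in a power of $m$, which is a good reason to prefer stronger discriminators in practice. We have not tracked the dependence of the constants on the dimension. Convolutional discriminators, $f$-divergence objectives and singular targets are not covered.

\appendix

\section{Proof of results in Section~\ref{sec:disc}}\label{app:disc}

We use two classical inequalities. If $h$ is bounded and has spectrum in $\{|\xi|\le\lambda\}$, then $\|\partial_v^jh\|_\infty\le\lambda^j\|h\|_\infty$ for unit vectors $v$ (Bernstein). Applied to $h=\phi_\lambda*\partial_vf$, this gives
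\begin{equation}\label{eq:bandlimited}
\|\partial_v^j(\phi_\lambda*f)\|_\infty\le C(2\lambda)^{j-1}\qquad(f\in\F,\ j\ge1).
\end{equation}
On a convex body that contains a ball of radius $r$, a polynomial $P$ of degree $J$ satisfies $\sup|\nabla P|\le(2J^2/r)\sup|P|$ \citep[Markov's inequality;][]{wilhelmsen}. Hence $\sup|P|$ is at most twice the maximum of $|P|$ on an $r/(4J^2)$-net.

Put $\psi_k=\phi_k-\phi_{k/2}$. Its Fourier transform has the form $\Psi(|\xi|/k)$, with $\Psi$ real and supported in $[1/2,2]$. Throughout this appendix, $\eta=\mu-\nu$ and $D=\|\eta\|_\F$. With $\hat\eta(\xi)=\int e^{-i\xi\cdot x}d\eta(x)$ and $\theta$ uniform on the unit sphere, define
\[
Q(t)=\E_\theta|\hat\eta(t\theta)|^2,\qquad s_k^2=\int_{1/2}^2\Psi(t)^2Q(kt)\,\frac{dt}{t}.
\]
Then $s_k\le C$, and Plancherel's theorem gives $\|\psi_k*\eta\|_2\le Ck^{d/2}s_k$.

\begin{lemma}[High frequencies]\label{lem:high}
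Let $\F$ be invariant, $f\in\F$, $s_k>0$ and $\lambda\ge4k$. For every $q>0$,
\[
\|\psi_\lambda*f\|_\infty\le\frac{CD}{s_k^2},\qquad
\|\psi_\lambda*f\|_{2,X}\le\frac{CD}{s_k}+\frac{C_q\lambda^{-q}D}{s_k^2}.
\]
\end{lemma}

\begin{proof}
Let $\eta_{a,U}$ be the image of $\eta$ under $x\mapsto aUx$, and let $u_{a,U}=\psi_{k/a}*\eta_{a,U}$. This is a real Schwartz function with $\|u_{a,U}\|_1\le C$ and Fourier transform $\Psi(a|\xi|/k)\,\hat\eta(aU^\top\xi)$. With $dU$ the Haar probability measure on $O(d)$,
\begin{equation}\label{eq:frame}
\int_0^\infty\!\!\int_{O(d)}|\hat u_{a,U}(\xi)|^2\,dU\,\frac{da}{a}=s_k^2\qquad(\xi\ne0).
\end{equation}
If $\lambda/2\le|\xi|\le2\lambda$, only $a\in I=[k/(4\lambda),4k/\lambda]\subseteq(0,1]$ contributes. Let $\pi$ be the measure $dU\,da/a$ on $O(d)\times I$, whose mass is $\log16$. Write $\check u(x)=u(-x)$. By \eqref{eq:frame}, $s_k^2\psi_\lambda=\int\check u_{a,U}*u_{a,U}*\psi_\lambda\,d\pi$ in the Schwartz space. Convolving with $f$ gives
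\begin{equation}\label{eq:calderon}
s_k^2\,\psi_\lambda*f=\int\check u_{a,U}*h_{a,U}\,d\pi,\qquad h_{a,U}=\psi_\lambda*\psi_{k/a}*(\eta_{a,U}*f).
\end{equation}
By invariance, $|(\eta_{a,U}*f)(b)|=|\int f(b-aUx)\,d\eta(x)|\le D$ for every $b$. Hence $\|h_{a,U}\|_\infty\le CD$, and the first bound follows.

For the second, let $g$ be supported in $X$ with $\|g\|_2=1$. By \eqref{eq:calderon},
\[
s_k^2\,|\langle\psi_\lambda*f,g\rangle|\le CD\int\|u_{a,U}*g\|_1\,d\pi .
\]
The function $\eta_{a,U}*g$ is supported in $2X$ and has $L^1$ norm at most $C$. Splitting $\R^d$ into $3X$ and its complement, and using $k/a\ge\lambda/4$, we get
\[
\|u_{a,U}*g\|_1\le C\|u_{a,U}*g\|_2+C\int_{|x|>1}|\psi_{k/a}|\le C\|u_{a,U}*g\|_2+C_q\lambda^{-q}.
\]
By Plancherel's theorem and \eqref{eq:frame}, $\int\|u_{a,U}*g\|_2^2\,d\pi\le s_k^2$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
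Affine functions only compare means, so they are not discriminative. Conversely, suppose that $\eta\ne0$ and $D=0$. Then $Q$ is analytic and not identically zero, so $s_k>0$ for all $k>0$. By Lemma~\ref{lem:high}, $\psi_\lambda*f=0$ for all $\lambda>0$ and $f\in\F$. The spectrum of $f$ therefore lies in $\{0\}$, so $f$ is a polynomial. Being Lipschitz, it is affine.
\end{proof}

Contractions only raise frequencies. To reach the frequencies below $k$, we use that a compactly supported measure cannot be too small there.

\begin{lemma}[Low frequencies]\label{lem:low}
Let $\F$ be invariant, $N$ large, and $n\ge\log N$ an integer. If $s_k\ge N^{-1/2}$ for some $k\le n$, then $\|\phi_n*f-P_f\|_{\infty,X}\le CD$ for all $f\in\F$.
\end{lemma}

\begin{proof}
Put $\Phi(r)=s_r^2$ and $M=30n$. Since $|\hat\eta(t\theta)|^2=\iint\cos(t\theta\cdot(x-y))\,d\eta(x)\,d\eta(y)$, we have $|Q^{(M)}|\le4\cdot2^M$, and so $|\Phi^{(M)}|\le C4^M$.

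Given $0<r\le n$, interpolate $\Phi$ at the nodes $jr/M$, $1\le j\le M$, and evaluate at $k$. All nodes are within $n$ of $k$. The interpolation remainder is thus at most $C(4n)^M/M!\le Ce^{-M}\le1/(2N)$. The absolute values of the Lagrange basis polynomials at $k$ sum to at most
\[
\sum_{j=1}^M\frac{(Mn/r)^{M-1}}{(j-1)!\,(M-j)!}=\frac{(2Mn/r)^{M-1}}{(M-1)!}\le(2en/r)^M .
\]
Since $\Phi(k)\ge1/N$, some node $r'\le r$ has $s_{r'}^2\ge(r/(2en))^M/(2N)$. Take $r=\lambda/4$ and apply Lemma~\ref{lem:high} with $r'$ in place of $k$. This gives
\[
\|\psi_\lambda*f\|_\infty\le CDN(8en/\lambda)^M\qquad(0<\lambda\le n).
\]
Let $J=2M=60n$. By \eqref{eq:bandlimited}, $\partial_v^J(\phi_\lambda*f)\to0$ uniformly as $\lambda\to0$. Summing Bernstein's inequality over $\lambda=n,n/2,n/4,\dots$ therefore yields
\[
\|\partial_v^J(\phi_n*f)\|_\infty\le CDN\sum_\lambda(2\lambda)^J(8en/\lambda)^M\le CDN(8e)^M(2n)^J .
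\]
Finally $(2n)^J/J!\le(e/30)^{2M}$. The Taylor remainder on $X$ is therefore at most $CDN(8e^3/900)^M\le CDNe^{-M}\le CD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Write $\Sigma=\Sigma_{n,N}$. Let $k\le n/2$, and suppose that $s_k\ge N^{-1/2}$. Choose a power of two $\Lambda\in[N^p,2N^p]$. For $f\in\F$,
\[
f-\phi_n*f=\sum_{\lambda=2n,4n,\dots,\Lambda}\psi_\lambda*f\ +\ (f-\phi_\Lambda*f).
\]
Each $\lambda$ in the sum is at least $4k$ and at least $N^\alpha$. Lemma~\ref{lem:high} with $q=1/(2\alpha)$ gives
\[
\|\psi_\lambda*f\|_{(N)}\le CD/s_k+CN^{-1/2}D/s_k^2\le CD/s_k .
\]
There are $O(\log N)$ terms. By (A2), Lemma~\ref{lem:low} and $s_k\le C$, we obtain $\Sigma\le CD\log N/s_k+C\epsilon_N$. By \eqref{eq:positive}, the last term is at most $\Sigma/2$ for large $N$. Thus, whether or not $s_k\ge N^{-1/2}$,
\[
s_k\le N^{-1/2}+CD\log N/\Sigma\qquad(0<k\le n/2).
\]
Now \eqref{eq:power} follows from $\|\psi_k*\eta\|_2\le Ck^{d/2}s_k$ and the $L^2$ expansion $\phi_k*\eta=\sum_{j\ge0}\psi_{k/2^j}*\eta$.
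\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nets}]
We use the following elementary properties of the activations.
\begin{itemize}[leftmargin=*]
\item Each is Lipschitz, and $\sigma'(t)$ converges exponentially fast as $t\to+\infty$ and as $t\to-\infty$.
\item Those in the first group are smooth on either side of $0$, up to $0$. There, a derivative of some lowest order $j\in\{1,2\}$ jumps.
\item Those in the second group extend analytically to a strip around $\R$, with bounded derivative. Moreover $\max(|\sigma^{(j)}(0)|,|\sigma^{(j+1)}(0)|)\ge c2^{-j}$ for $j\ge1$. This holds because the odd derivatives of $\tanh$ and the even derivatives of $e^{-t^2/2}$ at $0$ are nonzero integers.
\end{itemize}
The networks are uniformly Lipschitz. Invariance follows by replacing $(W_1,b_1)$ with $(aW_1U,\,b_1+W_1b)$.

\emph{Step 1: a lower bound on $e_N$.} Let $g(t)=\sigma(Bt)$, and let $E$ be its error of best uniform approximation on $[-1,1]$ by polynomials of degree $N$.

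In the first group, the difference of order $j+1$ of $g$ at the nodes $-jh,\dots,-h,0,h$ has modulus at least $ch^j$ for small $h$. By Markov's inequality, the same difference of the best approximant is at most $CN^{2j+2}h^{j+1}$. Taking $h$ to be a small multiple of $N^{-2j-2}$ gives $E\ge N^{-C}$.

In the second group, choose $j\in\{N+1,N+2\}$ with $|g^{(j)}(0)|\ge e^{-CN}$. Cauchy's estimate gives $|g^{(j+1)}|\le C^jj!$. So for $h=e^{-CN\log N}$, the difference of order $j$ at $0,h,\dots,jh$ has modulus at least $h^j|g^{(j)}(0)|/2$. It annihilates polynomials of degree $N$, so its modulus is also at most $2^jE$. Hence $E\ge e^{-CN^2\log N}$.

Now use one neuron in each layer, the first computing $g(x_1)$ and having a small outgoing weight $\tau$. Choose the later biases so that, at $\tau=0$, each later neuron operates at a point near which $\sigma$ is smooth and $\sigma'\ne0$. The network equals $H(\tau g(x_1))$, where $H$ is a fixed function that is smooth near $0$ and has $H'(0)\ne0$. Consequently $e_N(\F_{\rm nn})\ge c\tau E-C\tau^2$. Taking $\tau$ to be a small multiple of $E$ gives $e_N(\F_{\rm nn})\ge cE^2$.

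In particular $\F_{\rm nn}$ is discriminative, by Proposition~\ref{prop:affine}. For large $N$, we have $\epsilon_N\ge N^{-C}$ in the first group and $\log(1/\epsilon_N)\le N^3$ in the second.

\emph{Step 2: (A2).} In the first group, use $\|f-\phi_\Lambda*f\|_\infty\le C/\Lambda$. In the second, every $f$ extends analytically to a fixed complex neighborhood $\{|\mathrm{Im}\,x|\le c\}$, with uniformly bounded gradient. Hence $\|\Delta^jf\|_\infty\le(Cj)^{2j}$ for $j\ge1$. A bounded function $h$ with spectrum in $\{\lambda/2\le|\xi|\le2\lambda\}$ satisfies $\|h\|_\infty\le C\lambda^{-2}\|\Delta h\|_\infty$. Iterating gives $\|\psi_\lambda*f\|_\infty\le(Cj/\lambda)^{2j}$. Choose $j=\lfloor c\lambda\rfloor$ and sum over $\lambda=2\Lambda,4\Lambda,\dots$ to get $\|f-\phi_\Lambda*f\|_\infty\le Ce^{-c\Lambda}$. This proves (A2).

By \eqref{eq:bandlimited}, we also have $\|\phi_n*f-P_f\|_{\infty,X}\le Ce^{-n}$. Together, the last two bounds give $e_N(\F_{\rm nn})\le Ce^{-cN}$ in the second group.

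\emph{Step 3: (A1).} Parametrize a network by its weights and by the pre-activations $t_i$ of its neurons at $x=0$. Then $f(x)-f(0)$ is a network without biases whose $i$th neuron applies $u\mapsto\sigma(u+t_i)-\sigma(t_i)$. For $x\in X$, all arguments $u$ are bounded by a constant. Clipping each $t_i$ to $[-T,T]$ therefore changes $f-f(0)$ by at most $Ce^{-cT}$ on $X$.

Take $T=C\log(1/\epsilon_N)$. At a cost of $\epsilon_N/2$ in $d_\F$, we may restrict the parameter $\vartheta$ to a product $\Theta$ of fixed norm balls and a cube of side $2T$. The map $\vartheta\mapsto\eta(f_\vartheta)$ is Lipschitz, uniformly in $T$ and $\eta$. In the first group, a $c\epsilon_N$-net of $\Theta$ has at most $N^C$ points, which proves (A1).

In the second group, $\vartheta\mapsto\eta(f_\vartheta)$ is analytic and bounded on a complex neighborhood of $\Theta$, with radius and bound independent of $T$ and $\eta$. Cover $\Theta$ by $T^C$ pieces, each the intersection of $\Theta$ with a ball of small fixed radius centered in $\Theta$. Each piece is convex and contains a ball of radius $c$. On each piece, $\eta(f_\vartheta)$ is within $\epsilon_N/8$ of a Taylor polynomial of degree $O(T)$. By Markov's inequality, its supremum in modulus is at most $3\epsilon_N/8$ plus twice its maximum on a $cT^{-2}$-net. These nets do not depend on $\eta$ and have at most $T^C\le N^{C'}$ points in total.
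\end{proof}

\section{Proof of results in Section~\ref{sec:gen}}\label{app:gen}

Let $\rho\le R$ be the density of $\mu$. Write $\Sigma=\Sigma_{n,N}$, $J=60n$ and $\zeta=\emp-\mu$. Since $m\ge N$, Bernstein's concentration inequality and a union bound give the following. For any deterministic family of at most $N^{C_0}$ bounded functions $g$, with probability at least $1-1/(2N)$,
\begin{equation}\label{eq:bernstein}
|\zeta(g)|\le C\,\|g\|_{(N)}\,\frac{\log N}{\sqrt N}\qquad\text{for all $g$ in the family.}
\end{equation}
In each case of Theorem~\ref{thm:loss}, we apply this to one such family and construct a distribution $\nu^*\in\cl(\G)$. By (A1) and \eqref{eq:positive}, it suffices to bound $|\emp(f)-\nu^*(f)|$ for $f\in\F_N$.

\begin{proof}[Proof of Theorem~\ref{thm:loss}(a)]
We use the partial coloring theorem of \citet{lovett}. If $v_j\in\R^\ell$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le\ell/16$, then there is $z\in[-1,1]^\ell$ such that $|\langle z,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$, and $|z_i|=1$ for at least $\ell/2$ indices. (Their statement has $|z_i|\ge1-\delta$ for arbitrarily small $\delta$; this form follows by compactness.)

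Let $n$ be the largest power of two with $\dim\Pol_J\le N/64$. For $f\in\F_N$, put $r_f=f-P_f$, so that $\|r_f\|_{(N)}\le C\Sigma$. Then $\|r_f\|_{\infty,X}\le C\sqrt N\Sigma$ and $\|r_f^2\|_{(N)}\le C\sqrt N\Sigma^2$. Applying \eqref{eq:bernstein} to the functions $r_f^2$ gives $\emp(r_f^2)\le C\Sigma^2\log N$.

Starting from $\emp$, we repeatedly reduce the number of atoms. Suppose that the current distribution $\varpi=\sum_iw_i\delta_{x_i}$ has $q>N$ atoms. Call an atom light if $w_i\le2/q$; at least $q/2$ atoms are light. A function $g$ defines a vector $v_g=(w_ig(x_i))_{i\text{ light}}$ with $\|v_g\|_2^2\le2\varpi(g^2)/q$. Assign threshold $0$ to each member of a basis of $\Pol_J$, and threshold $c_*=4\sqrt{p\log N}$ to each $r_f$ and each $r_f^2$. The theorem applies, because $N/64+2\le N/32$.

Replacing $z$ by $-z$ if necessary, we may assume that at least $q/8$ coordinates equal $-1$. Replace each light weight $w_i$ by $w_i(1+z_i)$. The new measure is nonnegative, has at most $7q/8$ atoms, and has the same integrals on $\Pol_J$. In particular it is a distribution. Put $b_f=\varpi(r_f^2)^{1/2}$. In this round,
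\[
\varpi(r_f)\text{ changes by at most }c_*\sqrt{2/q}\;b_f,\qquad
b_f^2\text{ changes by at most }c_*\sqrt{2/q}\;\|r_f\|_{\infty,X}\,b_f .
\]
Thus $b_f$ increases by at most $c_*\|r_f\|_{\infty,X}/\sqrt{2q}$.

Stop at the first distribution $\nu^*$ with at most $N$ atoms. The sum of $q^{-1/2}$ over all rounds is at most $CN^{-1/2}$. Hence $b_f\le C\Sigma\sqrt{\log N}$ throughout, and
\[
|\emp(f)-\nu^*(f)|=|\emp(r_f)-\nu^*(r_f)|\le C\Sigma\log N/\sqrt N.\qedhere
\]
\end{proof}

In cases (b) and (c), we choose a kernel $K$ on $X\times X$ with $\int_XK(x,y)\,dx=1$, and set
\[
\Pi f(y)=\int_XK(x,y)f(x)\,dx,\qquad w(x)=\int K(x,y)\,d\zeta(y).
\]
Then $\int_Xw=0$. The measure $\nu^*$ with density $\rho+w$ satisfies
\begin{equation}\label{eq:residual}
\emp(f)-\nu^*(f)=\zeta(f-\Pi f).
\end{equation}
By \eqref{eq:bernstein} and \eqref{eq:residual}, two things remain to be shown: that $\|f-\Pi f\|_{(m)}=\tilde O(\Sigma)$, and that $\nu^*$ is a distribution in the required class.

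\begin{proof}[Proof of Theorem~\ref{thm:loss}(b)]
Take $n$ of order $m^{1/(2\beta+d)}/\log^2m$. Let $\Pi$ be the orthogonal projection of $L^2(X)$ onto $\Pol_J$, and let $\kappa=\sup_xK(x,x)$. We claim that $\kappa\le CJ^{d+1}$. Indeed, the uniform distribution on $X$ is a coordinate projection of the uniform distribution on the sphere $S^{d+1}$. On that sphere, the polynomials of degree at most $J$ form a rotation invariant space of dimension $O(J^{d+1})$, whose reproducing kernel is constant on the diagonal. Hence $\|P\|_{\infty,X}^2\le CJ^{d+1}\|P\|_{2,X}^2$ on $\Pol_J$, which is the claim. Since $\beta>1/2$, we have $\kappa\le m^{1-c}$ for large $m$.

With $r=f-P_f$, we have $f-\Pi f=r-\Pi r$. Moreover $\|r-\Pi r\|_{2,X}\le\|r\|_{2,X}$ and $\|\Pi r\|_{\infty,X}\le\sqrt\kappa\,\|r\|_{2,X}$. So $\|f-\Pi f\|_{(m)}\le2\|r\|_{(m)}\le C\Sigma$.

Each member $P$ of an orthonormal basis of $\Pol_J$ has $\|P\|_{(m)}\le2$, and the corresponding coefficient of $w$ is $\zeta(P)$. By \eqref{eq:bernstein},
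\[
\|w\|_{2,X}\le CJ^{d/2}\log m/\sqrt m\le\delta_m .
\]
Also $\|K(x,\cdot)\|_{(m)}\le2\sqrt\kappa$. Apply \eqref{eq:bernstein} to these functions for $x$ in a $1/(4J^2)$-net of $X$. By Markov's inequality, $\|w\|_{\infty,X}\le C\sqrt{\kappa/m}\,\log m\le1/(2R)$. Thus $\nu^*\in\Hc(2R,\delta_m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}(c)]
Let $j=\lceil\log m\rceil$ and $q=\lceil\beta\rceil+2$. Let $p_0,p_1,\dots$ be the orthonormal Jacobi polynomials for the weight $(t(1-t))^q$ on $[0,1]$. Put
\[
\chi(t)=(t(1-t))^q\sum_{i\le j}p_i(0)p_i(t)\quad\text{on }[0,1],\qquad\chi=0\text{ elsewhere}.
\]
Then $\int\chi P=P(0)$ for polynomials $P$ of degree at most $j$. The supremum of $|p_i|$ grows polynomially in $i$. By Markov's inequality, $\chi$ and its first $q-1$ derivatives are continuous and bounded by $j^C$.

The ball satisfies a uniform cone condition. So we can measurably choose matrices $A_y$ with $\|A_y^{-1}\|\le C$ such that $y+A_y[0,1]^d$ lies in $X$ and within distance $1$ of $y$. Define
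\[
K(x,y)=\frac{n^d}{|\det A_y|}\prod_{i=1}^d\chi\Big(\big(nA_y^{-1}(x-y)\big)_i\Big).
\]
This kernel vanishes unless $x\in X$ and $|x-y|\le1/n$, and $\Pi P=P$ on $\Pol_j$. For some $T=\log^Cm$ independent of $n$, it satisfies $|\partial_x^\iota K|\le Tn^{d+|\iota|}$ for all multi-indices with $|\iota|\le\lceil\beta\rceil+1$. Take $n$ to be the largest power of two with
\[
n^{\beta+d/2}\le\sqrt m/(T\log^2m).
\]

By Schur's test, $\Pi$ has norm at most $CT$ on both $L^2(X)$ and $L^\infty(X)$. Let $g=\phi_n*f$. Taylor expansion at $y$ and \eqref{eq:bandlimited} give $\|g-\Pi g\|_{\infty,X}\le CT2^j/j!$, which decays faster than every power of $m$. Since $\F$ is rough, \eqref{eq:positive} gives $\Sigma\ge m^{-p-1/2}$. Therefore
\[
\|f-\Pi f\|_{(m)}\le CT\|f-g\|_{(m)}+\|g-\Pi g\|_{(m)}\le CT\Sigma .
\]

Since $n^d\le m$, we have $\|\partial_x^\iota K(x,\cdot)\|_{(m)}\le CTn^{|\iota|+d/2}$. Apply \eqref{eq:bernstein} to these functions, for $|\iota|\le\lceil\beta\rceil$ and $x$ in an $m^{-2}$-net of $X$. Between net points, use the deterministic bound on one more derivative. This gives
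\[
\|\partial^\iota w\|_{\infty,X}\le CTn^{|\iota|+d/2}\log m/\sqrt m\le Cn^{|\iota|-\beta}/\log m .
\]
Interpolating between the orders $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$ yields $\|w\|_{C^\beta(X)}\le C/\log m$. Thus $\nu^*\in\Hc(2R,0)$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:smooth} and~\ref{thm:finite}]
We may assume that $N$ is large. On the event of Theorem~\ref{thm:loss}, every solution has $d_\F(\emp,\nu_m)=\tilde O(\Sigma/\sqrt N)$, by \eqref{eq:solution}, \eqref{eq:positive} and $\epsilon_m\le\epsilon_N$. Apply Theorem~\ref{thm:power} to $\emp$ and $\nu_m$. The sensitivity cancels, leaving
\[
\|\phi_k*(\emp-\nu_m)\|_2=\tilde O\big(k^{d/2}/\sqrt N\big)\qquad(k\le n/2).
\]
Next, $\E\|\phi_k*\zeta\|_2^2\le Ck^d/m$, and changing one sample changes $\|\phi_k*\zeta\|_2$ by at most $Ck^{d/2}/m$. By McDiarmid's inequality, with probability at least $1-1/(2N)$, we have $\|\phi_k*\zeta\|_2\le Ck^{d/2}\sqrt{\log N/m}$ for all $k=1,2,4,\dots,n/2$. For $\eta=\nu_m-\mu$ and these $k$, we conclude that
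\begin{equation}\label{eq:white}
\|\phi_k*\eta\|_2\le Sk^{d/2},\qquad S=\tilde O(N^{-1/2}).
\end{equation}

All moments of $\phi$ of positive order vanish. So, for $g\in C^\gamma$ supported in $2X$ and $k\ge1$,
\begin{equation}\label{eq:jackson}
\|g-\phi_k*g\|_2+\|g-\phi_k*g\|_\infty\le Ck^{-\gamma}\|g\|_{C^\gamma}.
\end{equation}
After multiplication by a fixed cutoff, every test function for $d_\gamma$ has this form, with $\|g\|_{C^\gamma}\le C$. Put $k_0=n/4$ and expand
\[
g=\phi_1*g+\sum_{k=2,4,\dots,k_0}\psi_k*g+(g-\phi_{k_0}*g).
\]
The term of index $k$ has spectrum in $\{|\xi|\le2k\}$. Its integral against $\eta$ therefore equals its integral against $\phi_{2k}*\eta$. By \eqref{eq:white} and \eqref{eq:jackson},
\begin{equation}\label{eq:test}
|\eta(g)|\le CS\sum_{k=1,2,4,\dots,k_0}k^{d/2-\gamma}+|\eta(g-\phi_{k_0}*g)| .
\end{equation}
For Theorem~\ref{thm:finite}, take $\gamma=1$. The last term is at most $C/k_0$, and $k_0$ is of order $N^{1/d}$. As $d\ge2$, the right side is $\tilde O(N^{-1/d})$.

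For Theorem~\ref{thm:smooth}, $\eta$ has a density $v=v_0+v_1$ on $X$, with $\|v_0\|_{C^\beta(X)}\le C$ and $\|v_1\|_{2,X}\le C\delta_m$. Radial reflection of finite order, followed by a cutoff, extends $v_0$ to a function $\tilde v$ supported in $2X$ with $\|\tilde v\|_{C^\beta}\le C$ and $\|\tilde v\|_2\le C\|v_0\|_{2,X}$. Then
\begin{align*}
\|v_0\|_{2,X}^2&=\langle\phi_{k_0}*\eta,\tilde v\rangle+\eta(\tilde v-\phi_{k_0}*\tilde v)-\int_Xv_0v_1\\
&\le C\big(Sk_0^{d/2}+k_0^{-\beta}+\delta_m\big)\big(\|v_0\|_{2,X}+\delta_m\big).
\end{align*}
Since $k_0$ equals $m^{1/(2\beta+d)}$ up to logarithmic factors, it follows that $\|v\|_{2,X}=\tilde O(\delta_m)$.

This bounds the total variation distance. Both densities are bounded below, so the sum of the two KL divergences is at most $\max(R,R')\|v\|_{2,X}^2$. Finally, the last term of \eqref{eq:test} is at most $Ck_0^{-\gamma}\|v\|_{2,X}$ by \eqref{eq:jackson}, and the first is $\tilde O(m^{-1/2}(1+k_0^{d/2-\gamma}))$. This gives the bound on $d_\gamma$.
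\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
Let $M=2\dim\Pol_J$, which is of order $J^d$. Place $M$ disjoint balls of radius $c/J$ in $X$, and let $\chi_i$ be a rescaled copy of a fixed smooth bump of height one on the $i$th ball. Consider the polytope of vectors $a\in[-1,1]^M$ for which $h=\sum_ia_i\chi_i$ is orthogonal to $\Pol_J$. It is nonempty and is cut out of the cube by at most $M/2$ linear equations. So any vertex has at least $M/2$ coordinates equal to $\pm1$.

For such a vertex, $\int h=0$, $\int h^2\ge c$, $\|h\|_{C^\beta}\le CJ^\beta$ and $\|h\|_{C^1}\le CJ$. Let $\nu$ have density $\rho+c'J^{-\beta}h$, with $c'$ small. Then $\nu\in\Hc(2R,0)$, and orthogonality gives $d_\F(\mu,\nu)\le c'J^{-\beta}\|h\|_1\,e_J(\F)\le e_J(\F)$. Testing against $h/(CJ)$ gives $d_\BL(\mu,\nu)\ge cJ^{-\beta-1}$.
\end{proof}

\end{document}
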